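# Off-by-one IQCs Give the Optimal Rate for Interconnected Gradient, Proximal and Matrix Oracles Called in a Fixed Order

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine the optimal linear convergence rate for problems formed by connecting several oracles through linear equations with scalar coefficients. The oracles may be gradients of smooth convex functions, gradients of quadratics, cocoercive operators, resolvents, or a matrix and its transpose. We assume that solutions are unique and that each oracle is accessed once per round, in a fixed order. For each rate ρ, a small linear matrix inequality (LMI), built from integral quadratic constraints (IQCs) with one step of memory, gives an exact alternative. If it is feasible, an explicit linear time-invariant algorithm converges at rate ρ. If it is infeasible, no deterministic algorithm has a better worst-case rate in infinite dimension. We solve the LMI analytically for three problems: sums of operators queried simultaneously, a quadratic plus a smooth convex function queried alternately, and strongly convex-concave bilinear saddle problems with alternating queries.**

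## I. INTRODUCTION

This paper asks how fast a first-order algorithm can solve a problem made of several parts, and whether IQCs can find that rate.

Lessard, Recht and Packard [1] adapted the IQC framework [2] to bound the rates of optimization algorithms. Badithela and Seiler [3] solved the resulting LMI analytically for the Heavy-ball algorithm [4] tuned for quadratics. They matched their solution with a limit cycle, showing that the weighted off-by-one IQC finds the exact stability boundary $\kappa=9+4\sqrt5$. Kharitenko and Scherer [5] later proved that the full Zames–Falb stability test is exact when the dimension is unrestricted. Pasechnyuk-Vilensky and Takáč [6] found the exact rate of the tuned Heavy-ball, which involves constraints with longer memory.

Those results concern a given algorithm. For design, one wants the certificate to be tight against all algorithms. This is known in special cases. The Heavy-ball rate is optimal for quadratics [7], [8]. The triple momentum rate [9] is optimal for one smooth strongly convex function [10], also with a proximal term [11]. The exact complexity for one contraction is given in [12]. IQC synthesis [13], [14] has been extended to composite problems [15], but it searches within families of algorithms and multipliers. For smooth bilinear saddle problems, the upper and lower complexity bounds known to us agree only up to constant factors [16]–[19], which leaves the optimal rate undetermined.

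Our main contribution is Theorem 1. It covers every well-posed interconnection of five types of oracle, each accessed once per round in a fixed order. It identifies the optimal dimension-free rate of deterministic algorithms with the feasibility boundary of one LMI. Thus optimal synthesis is a convex problem at each rate, and neither higher-order multipliers nor nonlinear adaptive algorithms improve the result. Section III-A turns a solution of the LMI into an algorithm. Section III-B turns infeasibility into a worst-case problem. Section III-C gives closed-form rates.

The proofs draw on several earlier ideas. The algorithm is a set-membership estimator in the spirit of [20]. The constraints for linear oracles follow from the conditions in [21]. The lower bound uses the chain and resisting-oracle arguments of [7], [8]. Its non-quadratic functions follow the polytope constructions of [10], [22], and its matrices use a block factorization like that in [23].

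## II. BACKGROUND

### A. Oracles and Interconnections

Let $H$ be a real Hilbert space. For real $m<L$, let $S(m,L)$ contain the differentiable functions $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We normalize an operator $F$, such as $\nabla f$, by

$$\Delta:=\frac{(L+m)I-2F}{L-m}.\tag{1}$$

The class $S(m,L)$ then corresponds to the nonexpansive (1-Lipschitz) maps $\Delta$ that are gradients.

*Definition 1:* An *oracle* is a nonexpansive map $\Delta:H\to H$. A query at $y$ returns $w=\Delta(y)$. There are five types.

- **O (operator).** There is no further condition. In (1), this means that $F-mI$ is $1/(L-m)$-cocoercive.
- **G (gradient).** $\Delta$ is a gradient.
- **Q (quadratic).** $\Delta$ is affine with self-adjoint linear part.
- **P (proximal).** There is no further condition, but queries are stronger. Given $a\in H$ and $|k|<1$, the oracle returns the unique pair with $w=\Delta(y)$ and $y-kw=a$. If $\Delta=2(I+T)^{-1}-I$ with $T$ maximal monotone, this evaluates the resolvent of $T$ with step $(1+k)/(1-k)$.
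- **M (matrix).** These oracles come in pairs, $\Delta_i(y)=Ay+c_i$ and $\Delta_{i'}(y)=A^Ty+c_{i'}$, with $\|A\|\le1$.

We call $i'$ the *partner* of $i$, and put $i'=i$ for the first four types.

*Definition 2:* An *interconnection* specifies the types of $p$ oracles and known rows $Y_i,W_i\in\mathbb R^{1\times r}$. The problem is to find $\xi^*\in H^r$ such that

$$W_i\xi^*=\Delta_i(Y_i\xi^*),\qquad i=1,\dots,p.\tag{2}$$

An *instance* is a choice of oracles for which a solution exists. The interconnection is *well-posed* if no instance has two solutions.

The optimality conditions for sums, for objectives $f(x)+g(Ax)$ and for bilinear saddle problems all have the form (2).

A *schedule* assigns each oracle a stage $\tau(i)\in\{1,\dots,K\}$, with the two members of a matrix pair in different stages. A *round* runs the stages in order. In stage $t$, the algorithm sends a finite batch of queries to each oracle with $\tau(i)=t$. The queries, and the output $\xi^N$ after $N$ rounds, are arbitrary deterministic functions of the answers from earlier stages. With $H=\ell_2$, define

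$$\mathrm{err}(N):=\inf_{\text{algorithms}}\ \sup_{\text{instances with }\|\xi^*\|\le1}\|\xi^N-\xi^*\|.$$

### B. Integral Quadratic Constraints

Fix an oracle $i$ and a number $k$, and define the rows

$$\mathsf A:=Y_i-kW_{i'},\qquad \mathsf B:=W_i-kY_{i'}.$$

Given an estimate $a$ of $\mathsf A\xi^*$, one query produces an estimate $b$ of $\mathsf B\xi^*$ as follows. Here $(y^-,w^-)$ is the latest pair obtained in this way from the partner.

| Type | Query | $b$ | $h$ |
|---|---|---|---|
| O ($k=0$), P ($\lvert k\rvert<1$) | $y-kw=a$ | $w-ky$ | $0$ |
| Q, M | $y=a+kw^-$ | $w-ky^-$ | $k^2$ |
| G ($\lvert k\rvert<1$) | $(1+\lvert k\rvert)y=a+\lvert k\rvert y^-+kw^-$ | $(1+\lvert k\rvert)w-\lvert k\rvert w^--ky^-$ | $\frac{2\lvert k\rvert}{1+\lvert k\rvert}$ |

Hats denote deviations from the solution. In particular, $\hat a=a-\mathsf A\xi^*$ and $\hat b=b-\mathsf B\xi^*$. The formulas in the table hold at the solution, so they also hold for the deviations.

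*Lemma 1 (Off-by-one):* There are functions $D_i$, with $0\le D_i(y)\le4\|\hat y\|^2$, such that

$$\|\hat a\|^2-\|\hat b\|^2\ge D_i(y)-hD_{i'}(y^-).\tag{3}$$

For types Q and M, $D_i(y)=\|\hat y\|^2-\|\hat w\|^2$.

*Proof:* For O and P, the left side is $(1-k^2)(\|\hat y\|^2-\|\hat w\|^2)\ge0$, so take $D_i=0$. For Q and M, we have $\langle\hat y,\hat w^-\rangle=\langle\hat w,\hat y^-\rangle$, and expanding gives equality in (3).

For G, replacing $(\Delta,k,b)$ by its negative if necessary, assume $k\ge0$. Put $s=(y+w)/2$ and $u=(y-w)/2$. Then

$$a=(1+k)(s-hs^-+u),\qquad b=(1+k)(s-hs^--u),$$

so the left side of (3) is $4(1+k)^2\langle\hat u,\hat s-h\hat s^-\rangle$.

The map $y\mapsto\hat u$ is the gradient of some $\phi\in S(0,1)$ that vanishes at $Y_i\xi^*$. Let $D=\phi-\|\hat u\|^2/2$. The standard inequality [8, Thm. 2.1.5]

$$\phi(y')\ge\phi(y)+\langle\hat u,y'-y\rangle+\tfrac12\|\hat u'-\hat u\|^2$$

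becomes $D(y')-D(y)\ge\langle\hat u,\hat s'-\hat s\rangle$. Taking either point to be the solution gives $0\le D(y)\le\langle\hat u,\hat s\rangle\le\|\hat y\|^2/4$. Therefore

$$\langle\hat u,\hat s-h\hat s^-\rangle=h\langle\hat u,\hat s-\hat s^-\rangle+(1-h)\langle\hat u,\hat s\rangle\ge D(y)-hD(y^-).$$

Take $D_i=4(1+k)^2D$. ■

For type G, this is the weighted off-by-one IQC of [1] when $k\ge0$, and its anti-causal counterpart [24] when $k<0$.

Type M admits a *second estimate*, with rows $\mathsf A=-W_{i'}$ and $\mathsf B=-Y_{i'}$. Given its input $a$, put $\delta=a+w^-$ and $b=\Delta_i(y+\delta)-\Delta_i(y)-y^-$. This costs one more query in the same batch. If $A$ is the linear part of $\Delta_i$, then $\hat a=\delta-A^T\hat y^-$ and $\hat b=A\delta-\hat y^-$. Hence

$$\|\hat a\|^2-\|\hat b\|^2\ge-D_{i'}(y^-).\tag{4}$$

### C. LMI Condition for Convergence

Fix $\rho\in(0,1)$ and write $\varepsilon:=1-\rho^2$. Give each oracle a matrix $Z_i=\begin{bmatrix}d_i&g_i\\g_i&e_i\end{bmatrix}\succeq0$ and the quadratic forms

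$$\begin{aligned}
\mathcal A_i(\xi)&:=d_i\|Y_i\xi\|^2-2g_i\langle Y_i\xi,W_{i'}\xi\rangle+e_i\|W_{i'}\xi\|^2,\\
\mathcal B_i(\xi)&:=d_i\|W_i\xi\|^2-2g_i\langle W_i\xi,Y_{i'}\xi\rangle+e_i\|Y_{i'}\xi\|^2.
\end{aligned}$$

We identify these forms with symmetric $r\times r$ matrices. Put $\mathcal N_i:=\mathcal A_i-\mathcal B_i$ and $\mathcal N:=\sum_i\mathcal N_i$.

*Definition 3:* The matrices $Z_i$ are *admissible* if two conditions hold.

- Each matrix pair with $\tau(i)<\tau(i')$ has $e_i\le\rho^2d_{i'}$ and $e_{i'}\le d_i$.
- Each other oracle has $e_i\le\bar k^2d_i$, where

$$\bar k=0\ \ (\mathrm O),\qquad\bar k=\frac{\rho^2}{2-\rho^2}\ \ (\mathrm G),\qquad\bar k=\rho\ \ (\mathrm Q),\qquad\bar k=1\ \ (\mathrm P).$$

The LMI asks for admissible $Z_i$ such that, for $t=1,\dots,K$,

$$\Phi_t:=\sum_{\tau(i)<t}\mathcal N_i+\sum_{\tau(i)=t}(\mathcal A_i-\rho^2\mathcal B_i)+\rho^2\sum_{\tau(i)>t}\mathcal N_i\ \prec\ 0.\tag{5}$$

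It has $3p$ scalar unknowns and does not involve the dimension of $H$.

When $i'=i$, we may assume that $Z_i$ has rank at most one. Indeed, subtracting $\lambda_{\min}(Z_i)I$ preserves admissibility, leaves $\mathcal N_i$ unchanged and does not increase $\mathcal A_i$. It therefore does not increase $\mathcal A_i-\rho^2\mathcal B_i=\rho^2\mathcal N_i+\varepsilon\mathcal A_i$. After this reduction,

$$Z_i=d_i\begin{bmatrix}1&k\\k&k^2\end{bmatrix},\qquad|k|\le\bar k.\tag{6}$$

If $|k|=1$, then $\mathcal N_i=0$ and $Z_i$ can be replaced by zero. So we may also assume $|k|<1$.

## III. RESULTS

*Theorem 1:* Fix a well-posed interconnection, a schedule and $\rho\in(0,1)$.

**(a)** Suppose (5) is feasible or, more generally, that some admissible $Z_i$ give $\Phi_t\preceq0$ for all $t$ and $\mathcal N\prec0$. Then an algorithm that is linear and time-invariant after its first round satisfies

$$\|\xi^N-\xi^*\|\le C\rho^N\|\xi^*\|$$

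for all $N$, on every instance in every Hilbert space. The constant $C$ does not depend on the instance. In each round, the algorithm makes one query per oracle, plus at most one more for each oracle of type M.

**(b)** If (5) is infeasible, then $\mathrm{err}(N)\ge\rho^N$ for all $N$.

Consequently,

$$\lim_{N\to\infty}\mathrm{err}(N)^{1/N}=\rho_*:=\inf\{\rho\in(0,1):(5)\text{ is feasible}\},$$

where $\rho_*=1$ if the set is empty.

The last statement follows from (a), (b) and the trivial bound $\mathrm{err}(N)\le1$. The next two subsections prove (a) and (b).

### A. Upper Bound on Convergence Rate

Let $\mathcal A_{(t)}$ and $\mathcal B_{(t)}$ be the sums of $\mathcal A_i$ and $\mathcal B_i$ over stage $t$. Since

$$\rho^2\mathcal N=\Phi_1-\varepsilon\mathcal A_{(1)},\tag{7}$$

feasibility of (5) implies $\mathcal N\prec0$. It therefore suffices to treat the more general hypothesis in (a). Define

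$$P_t:=-\frac{\rho^2}{\varepsilon}\mathcal N-\sum_{\tau(i)<t}\mathcal N_i,\qquad R_t:=-\frac{\Phi_t}{\varepsilon}\succeq0.$$

Substitution gives

$$P_t=R_t+\mathcal A_{(t)},\qquad P_{t+1}=R_t+\mathcal B_{(t)},\qquad P_1=\rho^2P_{K+1}\succ0.\tag{8}$$

For an oracle with $i'=i$, use the estimate of Lemma 1 with the parameter $k$ and weight $d_i$ from (6). For type M, write

$$Z_i=d_i\begin{bmatrix}1&k\\k&k^2\end{bmatrix}+\begin{bmatrix}0&0\\0&e_i'\end{bmatrix},\qquad e_i'\ge0.$$

Use the first estimate with weight $d_i$ and, if $e_i'>0$, the second estimate with weight $e_i'$.

Index the estimates in stage $t$ by $c$, with weights $\lambda_c$ and rows $\mathsf A_c,\mathsf B_c$. Then $\mathcal A_{(t)}=\sum_c\lambda_c\mathsf A_c^T\mathsf A_c$ and $\mathcal B_{(t)}=\sum_c\lambda_c\mathsf B_c^T\mathsf B_c$.

**Algorithm.** In the first round, query each oracle at zero and set $\xi=0$. In stage $t$ of each later round, set $a_c=\mathsf A_c\xi$, compute $b_c$ as in Section II-B, and update

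$$\xi^+=\xi+P_{t+1}^\dagger\sum_c\lambda_c\mathsf B_c^T(b_c-\mathsf B_c\xi),\tag{9}$$

where $\dagger$ denotes the pseudoinverse.

*Proof of Theorem 1(a):* The point (9) minimizes the nonnegative quadratic function

$$\zeta\mapsto R_t(\zeta-\xi)+\sum_c\lambda_c\|b_c-\mathsf B_c\zeta\|^2,$$

whose quadratic part is $P_{t+1}$. Its value at $\xi^*$ is therefore at least $P_{t+1}(\xi^+-\xi^*)$. By (8), this says that

$$P_{t+1}(\xi^+-\xi^*)\le P_t(\xi-\xi^*)-\sum_c\lambda_c\big(\|\hat a_c\|^2-\|\hat b_c\|^2\big).\tag{10}$$

Let $V_n$ be the sum of $d_iD_i$ at the queries of round $n$, omitting the earlier member of each matrix pair. We use (3) and (4) to bound the sums in (10) over a round.

An oracle with $i'=i$ has $h\le\rho^2$ by the choice of $\bar k$. It contributes at least $d_i(D_i^{\rm new}-\rho^2D_i^{\rm old})$. A matrix pair with $\tau(i)<\tau(i')$ contributes at least

$$d_iD_i^{\rm new}-e_iD_{i'}^{\rm old}+d_{i'}D_{i'}^{\rm new}-e_{i'}D_i^{\rm new}\ \ge\ d_{i'}(D_{i'}^{\rm new}-\rho^2D_{i'}^{\rm old}).$$

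Summing (10) over the stages now yields

$$P_{K+1}(\xi^n-\xi^*)+V_n\le\rho^2\big[P_{K+1}(\xi^{n-1}-\xi^*)+V_{n-1}\big].$$

Here $P_{K+1}\succ0$ and $V_n\ge0$. By Lemma 1, $V_1$ is at most a fixed multiple of $\|\xi^*\|^2$. The claim follows. ■

### B. Construction of Worst-case Instances

Suppose (5) is infeasible. The tuples $(\Phi_1,\dots,\Phi_K)$ form a convex cone that misses the open cone of negative definite tuples. By separation, there are matrices $G_t\succeq0$, not all zero, with

$$\sum_t\operatorname{tr}(\Phi_tG_t)\ge0\quad\text{for all admissible }Z_i.\tag{11}$$

We first choose the solution and then build oracles around it. Let $\mathcal X=\bigoplus_{j\ge1}\mathbb R^r$. The block with index $j=nK+t$, $n\ge0$, represents the *time* of stage $t$ in round $n+1$.

Write $G_t$ as the Gram matrix of $r$ vectors in $\mathbb R^r$. Let these vectors, multiplied by $\rho^n$, form block $nK+t$ of $\xi^*\in\mathcal X^r$. Scale the $G_t$ so that $\|\xi^*\|=1$. A subscript such as $\ge j$ denotes restriction to those times.

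Summing geometric series gives $\|\xi^*_{>NK}\|=\rho^N$. It also shows that (11), divided by $\varepsilon$, reads

$$\sum_i\big[\mathcal A_i(\xi^*_{\ge\tau(i)})-\mathcal B_i(\xi^*_{>\tau(i)})\big]\ge0.\tag{12}$$

Setting the other $Z_i$ to zero shows that (12) holds separately for each matrix pair and each other oracle.

Say that an oracle has the *chain property* if, at every time $j$ at which it is scheduled, queries supported on times $<j$ have answers supported on times $\le j$.

*Lemma 2:* Let $i$ have type O, G, Q or P. There is an oracle of that type on $\mathcal X$ that has the chain property and satisfies (2).

*Proof:* Write $y=Y_i\xi^*$ and $w=W_i\xi^*$. Let $E_n$ be the block at time $nK+\tau(i)$. Let $E_n'$ be the sum of the blocks strictly between $E_n$ and $E_{n+1}$, and let $\mathcal V_n$ be the sum of all blocks before $E_n$. Queries in $\mathcal V_n$ must have answers in $\mathcal V_n\oplus E_n$.

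The parts of $y$ in $E_n$ and $E_n'$ have the form $\rho^ny^0$ and $\rho^ny^1$. We use the same notation for other vectors. Inserting (6) in (12) gives, for $|k|\le\bar k$,

$$\|y^0-kw^0\|^2+\|y^1-kw^1\|^2\ge\|w^1-ky^1\|^2+\rho^2\|w^0-ky^0\|^2.\tag{13}$$

*Type O.* By (13) with $k=0$, a linear contraction from $E_n\oplus E_n'$ to $E_n'\oplus E_{n+1}$ maps that part of $y$ to that part of $w$. Take the direct sum of these contractions, extend it by zero on $\mathcal V_0$, and add the constant $w_{\le\tau(i)}$.

*Preparation for types G, Q and P.* Put $s=(y+w)/2$ and $u=(y-w)/2$. Changing the signs of $w$ and $\Delta$ exchanges $s$ and $u$. It preserves (13), the types and the chain property. So assume $\|s^0\|\ge\|u^0\|$.

Let $\Theta=(1+\bar k)/(1-\bar k)$. Thus $\varepsilon\Theta=1$ for G, $\varepsilon\Theta=(1+\rho)^2$ for Q, and $\Theta=\infty$ for P. With $\theta=(1+k)/(1-k)$, inequality (13) becomes

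$$\langle s^0,u^0\rangle+\langle s^1,u^1\rangle+\frac{\varepsilon}{4\theta}\|s^0-\theta u^0\|^2\ge0\tag{14}$$

for every finite $\theta\in[1,\Theta]$. Choose $\theta=\min\{\Theta,\|s^0\|/\|u^0\|\}$, reading the ratio as $\infty$ if $u^0=0$. Define

$$v:=\tfrac12(u^0-s^0/\theta),\qquad\chi:=\langle v,u^0-v\rangle,\qquad\eta:=\langle s^0,u^0-\varepsilon v\rangle+\langle s^1,u^1\rangle.$$

Then $\chi=(\|u^0\|^2-\|s^0\|^2/\theta^2)/4\le0$, and $\chi=0$ unless $\theta=\Theta<\infty$. For finite $\theta$, the left side of (14) equals $\eta+\varepsilon\theta\chi$. If $\theta=\infty$, then $u^0=v=0$, and a limit in (14) gives $\eta\ge0$. Hence

$$\eta\ge|\chi|\ \ (\mathrm G),\qquad\eta\ge(1+\rho)^2|\chi|\ \ (\mathrm Q),\qquad\eta\ge0,\ \chi=0\ \ (\mathrm P).\tag{15}$$

For $n\ge0$, let

$$z_n:=\rho^n(u^0-v,\ u^1,\ \rho v)\in E_n\oplus E_n'\oplus E_{n+1}.$$

Let $z_{-1}\in\mathcal V_0\oplus E_0$ equal $u$ on $\mathcal V_0$ and $v$ on $E_0$. Then $u=\sum_{n\ge-1}z_n$, and nonconsecutive $z_n$ are orthogonal. For $n\ge0$,

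$$\langle s,z_n\rangle=\rho^{2n}\eta,\qquad\langle z_{n-1},z_n\rangle=\rho^{2n}\chi.\tag{16}$$

Also, $z_j\perp\mathcal V_n$ for $j\ge n$, while $z_j\in\mathcal V_n\oplus E_n$ for $j<n$.

*Type G.* Define a compact convex set and an oracle by

$$\mathcal C:=\Big\{z_{-1}+\sum_{j\ge0}c_jz_j:\ 0\le c_j\le1\Big\},\qquad\Delta(x):=x-2\operatorname{proj}_{\mathcal C}(x-s).$$

A projection is a firmly nonexpansive gradient, so $\Delta$ has type G. Since $y-s=u\in\mathcal C$, we have $\Delta(y)=w$.

Let $x\in\mathcal V_n$. Let $\bar u$ be the projection of $x-s$ onto the subset $\mathcal C_n$ obtained by setting $c_j=0$ for $j\ge n$. By (15) and (16),

$$\langle x-s-\bar u,z_j\rangle\le-\rho^{2j}(\eta-|\chi|)\le0\qquad(j\ge n).$$

Every point of $\mathcal C$ is a point of $\mathcal C_n$ plus a nonnegative combination of these $z_j$. Thus $\bar u$ is also the projection onto $\mathcal C$. It lies in $\mathcal V_n\oplus E_n$, which proves the chain property.

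*Types Q and P.* Define

$$Q:=\sum_{n\ge0}\frac{z_nz_n^T}{\langle y,z_n\rangle},\qquad\Delta(x):=x-2(z_{-1}+Qx),$$

with $Q=0$ if $z_0=0$. Let $\nu=\|z_0\|^2$. From $y=s+u$, (15) and (16),

$$\rho^{-2n}\langle y,z_n\rangle=\eta+\nu+(1+\rho^2)\chi\ge\nu+2\rho|\chi|.$$

The Gram matrix of the vectors $\rho^{-n}z_n$, $n\ge0$, is tridiagonal, with diagonal $\nu$ and off-diagonal $\rho\chi$. Its norm is at most $\nu+2\rho|\chi|$. Therefore $0\preceq Q\preceq I$, and $\Delta$ is nonexpansive. Moreover, $Qy=u-z_{-1}$, so $\Delta(y)=w$. For type Q, the chain property follows from the supports of the $z_j$.

For type P, all the $z_j$ are mutually orthogonal. Hence $\Delta$ maps the subspace $\mathcal V_n+\operatorname{span}\{z_j:j<n\}$ into itself. For $a\in\mathcal V_n$, the fixed point of the contraction $x\mapsto a+k\Delta(x)$ lies in this subspace. This proves the chain property for every $|k|<1$. ■

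*Lemma 3:* The conclusion of Lemma 2 also holds for each matrix pair.

*Proof:* Label the earlier oracle 1 and the later oracle 2. Let $t_1<t_2<\cdots$ be the times at which they are scheduled. Let $(y_j,w_j)$ equal $(Y_1\xi^*,W_1\xi^*)$ for odd $j$ and $(Y_2\xi^*,W_2\xi^*)$ for even $j$. Define the $2\times2$ matrices

$$\Gamma_j:=\operatorname{Gram}(y_j,w_{j+1})_{\ge t_j}-\operatorname{Gram}(w_j,y_{j+1})_{>t_j}.$$

Then $\Gamma_{j+2}=\rho^2\Gamma_j$. Admissibility does not depend on the signs of the $g_i$. So (12) gives $\operatorname{tr}(Z_1\Gamma_1)+\operatorname{tr}(Z_2\Gamma_2)\ge0$ whenever $Z_1,Z_2\succeq0$, $e_1\le\rho^2d_2$ and $e_2\le d_1$.

These constraints are strictly feasible. Semidefinite duality therefore gives multipliers $\delta_0,\delta_1\ge0$ for the two scalar constraints such that, with $\delta_{j+2}:=\rho^2\delta_j$,

$$\Lambda_j:=\Gamma_j+\operatorname{diag}(-\delta_j,\delta_{j-1})\succeq0\qquad(j\ge1).$$

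Write $\Lambda_j=\operatorname{Gram}(p_j,q_j)$, with $p_j,q_j$ in a new plane $\Pi_j$.

Let $I_j$ and $I_j^\circ$ be the sums of the blocks with times in $[t_j,t_{j+1}]$ and $(t_j,t_{j+1})$, respectively. In the space $\mathcal K_j:=\Pi_j\oplus I_j^\circ\oplus\Pi_{j+1}$, put

$$\tilde y_j:=(p_j,\ w_j|_{I_j^\circ},\ q_{j+1}),\qquad\tilde w_j:=(q_j,\ y_{j+1}|_{I_j^\circ},\ p_{j+1}).$$

Add $\Lambda_j$ to $\Lambda_{j+1}$ with its two rows and its two columns exchanged. The tails cancel, leaving

$$\operatorname{Gram}(\tilde y_j,\tilde w_j)=\operatorname{Gram}(y_j|_{I_j},w_{j+1}|_{I_j})+\operatorname{diag}(0,\varepsilon\delta_{j-1}).$$

Thus there is a linear contraction $J_j:I_j\to\mathcal K_j$ with $J_j^T\tilde y_j=y_j|_{I_j}$ and $J_j^T\tilde w_j=w_{j+1}|_{I_j}$. Since $J_j^T$ preserves the norm of $\tilde y_j$, we also have $J_j(y_j|_{I_j})=\tilde y_j$.

Let $\mathcal K=\bigoplus_{j\ge1}(\Pi_j\oplus I_j^\circ)$. Define two block diagonal contractions from $\mathcal X$ to $\mathcal K$:

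- $C_1$ acts as $J_j$ on $I_j$ for odd $j$, as the identity on $I_j^\circ$ for even $j$, and as zero on times $<t_1$.
- $C_2$ acts as $J_j$ on $I_j$ for even $j$, as the identity on $I_j^\circ$ for odd $j$, and as zero on times $\le t_1$.

Set $A=C_2^TC_1$, so that $\|A\|\le1$. The vector $C_1y_1$ equals $\tilde w_j$ on $\mathcal K_j$ for even $j$, and equals $w_1$ on $I_j^\circ$ for odd $j$. Hence $c_1:=w_1-Ay_1$ is supported on times $\le t_1$. Likewise, $C_2y_2$ equals $\tilde w_j$ on $\mathcal K_j$ for odd $j\ge3$, and equals $w_2$ on $I_j^\circ$ for even $j$. Hence $c_2:=w_2-A^Ty_2$ is supported on times $\le t_2$. These constants define a matrix pair satisfying (2).

Finally, let $j$ be odd and let $x$ be supported on times $<t_j$. Then $C_1x\in\bigoplus_{l<j}(\Pi_l\oplus I_l^\circ)$, and $C_2^T$ maps this space to times $\le t_j$. For even $j$, exchange $C_1$ and $C_2$. This proves the chain property. ■

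*Proof of Theorem 1(b):* Let $\Delta_i$ be the oracles from Lemmas 2 and 3. For any isometry $U:\mathcal X\to\ell_2$, the oracles $U\Delta_iU^T$ have the same types, and their solution is $U\xi^*$.

Given an algorithm, construct $U$ one block at a time. Once the queries at time $j$ are known, choose the image of block $j$ orthogonal to all earlier images and to all queries so far. Later images will also be orthogonal to these queries. So $U^T$ maps each query at time $j$ to a vector supported on times $<j$. By the chain property, the answers depend only on the blocks of $U$ already chosen. The construction is therefore consistent.

After time $NK$, choose the remaining images to be orthogonal also to the $r$ components of the output. Then

$$\|\xi^N-U\xi^*\|\ge\|\xi^*_{>NK}\|=\rho^N.\qquad■$$

The same proof applies if gradient oracles also return function values. The constructed oracles of type P are affine and self-adjoint, so the rate is also unchanged if resolvents are restricted to proximal maps of convex functions.

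### C. Analytical Solutions of the LMI

For an operator of type O, G or Q, normalized by (1), define

$$\psi(\rho):=m-(L-m)\,\pi(\rho),\qquad
\pi(\rho):=\begin{cases}\dfrac{1-\rho}{2\rho}&(\mathrm O),\\[2mm]\dfrac{(1-\rho)^2}{\rho(2-\rho)}&(\mathrm G),\\[2mm]\dfrac{(1-\rho)^2}{4\rho}&(\mathrm Q).\end{cases}$$

On $(0,1)$, $\psi$ increases from $-\infty$ to $m$. In the calculations below, the LMI is evaluated on real vectors $\xi$. The symbols $y$, $w$ and $F$ then denote real numbers related by (1).

*Lemma 4:* Let $\zeta=2(F-\psi y)/(L-m)$. If $Z$ is given by (6) with $k=\bar k$, then

$$\mathcal A-\rho^2\mathcal B=d\big[2\rho(1-\bar k^2)\,y\zeta-(\rho^2-\bar k^2)\,\zeta^2\big].\tag{17}$$

If $F=\psi y$, then $\mathcal A-\rho^2\mathcal B\ge0$ for every admissible $Z$.

*Proof:* For each type, $\omega:=(1+\rho\bar k)/(\rho+\bar k)$ equals $1+2\pi(\rho)$. Hence $w=\omega y-\zeta$, and expansion gives (17).

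For the second claim, it suffices to consider (6), with $w=\omega y$. The function $1-k\omega-\rho(\omega-k)$ decreases in $k$ and vanishes at $\bar k$. Thus $1-k\omega\ge\rho(\omega-k)>0$ for $|k|\le\bar k$. ■

*Corollary 1 (Simultaneous queries):* Consider $F_1(x)+\dots+F_p(x)=0$. Let each $F_i$ have type O, G or Q with constants $m_i<L_i$, and assume $\sum_im_i>0$. If all the operators are queried in one stage, then $\rho_*$ is the unique root in $(0,1)$ of

$$\psi_1(\rho)+\dots+\psi_p(\rho)=0.$$

*Proof:* Take $\xi=(x,F_1,\dots,F_{p-1})$ and $F_p=-\sum_{i<p}F_i$. Strong monotonicity gives well-posedness. At the root, the vector with $x=1$ and $F_i=\psi_i$ has $\Phi_1\ge0$ by Lemma 4. So (5) is infeasible there.

Above the root, take $k=\bar k$ and choose the weights in (17) so that

$$\Phi_1=-\Big(\sum_i\psi_i\Big)x^2-\sum_ic_i(F_i-\psi_ix)^2.$$

Here $c_i>0$ for types O and G, and $c_i=0$ for type Q. By (7), $\mathcal N\preceq0$, and $\mathcal N(\xi)=0$ forces $\Phi_1(\xi)=0$ and every $\mathcal A_i(\xi)=0$. The first condition gives $x=0$ and $F_i=0$ for types O and G. The second then gives $F_i=0$ for type Q. Thus $\mathcal N\prec0$, and Theorem 1(a) applies. ■

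For $p=1$ and $\kappa=L/m$, the three types give

$$\frac{\kappa-1}{\kappa+1},\qquad1-\frac1{\sqrt\kappa},\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

These are the rates of gradient descent, triple momentum and Heavy-ball. In the last case, (9) at $\rho=\rho_*$ reduces to $y^+=2\rho w-\rho^2y^-$, which is the tuned Heavy-ball algorithm studied in [3].

Corollary 1 shows that adding a term from $S(0,\ell)$ to a quadratic always worsens the optimal rate when the two gradients are queried together. With alternating queries, the quadratic rate survives up to an exact threshold.

*Corollary 2 (Alternating queries):* Consider minimizing $f_1+f_2$, where $f_1\in S(m,L)$ is quadratic, $m>0$, and $f_2\in S(0,\ell)$. Query $\nabla f_1$ in stage 1 and $\nabla f_2$ in stage 2. Then

$$\rho_*=\max\left\{\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m},\ \ 1-\sqrt{\frac m{m+\ell}}\right\}.$$

In particular, the Heavy-ball rate for $f_1$ is globally achievable for the sum if and only if $m+\ell\le(\sqrt L+\sqrt m)^2/4$.

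*Proof:* Take $\xi=(x,v)$, with $F_1=-v$ and $F_2=v$. The two displayed rates solve $\psi_1=0$ and $\psi_2=-m$, respectively.

At the first rate, the vector $(1,0)$ has $\mathcal N_2=0$, and so $\Phi_1\ge0$ by Lemma 4. At the second rate, the vector $(1,-m)$ has $\mathcal N_1=0$, and so $\Phi_2\ge0$. This proves the lower bound.

For the upper bound, enlarge $L$ or $\ell$ until both rates equal their maximum $\rho$. This only enlarges the class of instances. Put $\gamma=(1-\rho)/((1+\rho)m)$ and use $k=\bar k$ for both oracles. Choose the weights so that

$$\mathcal A_1=\frac{(x-\gamma v)^2}{4\gamma},\qquad\mathcal B_1=\frac{(x+\gamma v)^2}{4\gamma\rho^2},\qquad\mathcal N_2=\frac{xv-v^2/\ell}{\rho^2}.$$

The last choice is $d_2(1-\bar k^2)=\ell/(4\rho^2)$. Then $\Phi_1=-v^2/\ell$. Factoring $\mathcal N_1$ and using (17) gives

$$\mathcal N_1=-\frac{x(v+mx)}\rho-\frac{\varepsilon\gamma}{4\rho^2}(v+mx)^2,\qquad\mathcal A_2-\rho^2\mathcal B_2\le\frac{x(v+mx)}\rho.$$

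Hence $\Phi_2\preceq0$. Equation (7) shows that $\mathcal N\prec0$, so Theorem 1(a) applies. ■

*Corollary 3 (Bilinear saddle problems):* Consider

$$\min_x\max_z\ f(x)+\langle z,Ax\rangle-g(z),$$

where $f\in S(m_f,L_f)$, $g\in S(m_g,L_g)$, $\|A\|\le\sigma$ and $m_f,m_g,\sigma>0$. Query $\nabla f$ and $A^T$ in stage 1, and query $\nabla g$ and $A$ in stage 2. Let $\psi_f,\psi_g$ be the functions of type G. Then $\rho_*$ is the unique $\rho\in(0,1)$ with $\psi_f(\rho),\psi_g(\rho)>0$ and

$$4\rho\,\psi_f(\rho)\,\psi_g(\rho)=\sigma^2(1-\rho)^2.\tag{18}$$

Every larger rate is achieved with a single query to each of the four oracles per round.

*Proof:* Existence and uniqueness of the root follow from the monotonicity of $\psi_f$ and $\psi_g$. Scale the objective so that $\sigma=1$. The constants allowed in type M only add linear terms to $f$ and $g$. A query at zero reveals each constant in the stage where it is needed, so allowing them does not change the optimal rate.

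Take $\xi=(x,q,z,p)$, with $q=A^Tz=-\nabla f(x)$ and $p=Ax=\nabla g(z)$. Label $A^T$ as oracle 1 and $A$ as oracle 2. Define

$$\Psi_x:=\mathcal A_2-\mathcal B_1+\rho^{-2}(\mathcal A_f-\rho^2\mathcal B_f),\qquad\Psi_z:=\mathcal A_1-\rho^2\mathcal B_2+\mathcal A_g-\rho^2\mathcal B_g.$$

These are forms in $(x,q)$ and $(z,p)$, respectively, and

$$\Phi_1=\rho^2\Psi_x+\Psi_z-\varepsilon\mathcal A_g,\qquad\Phi_2=\Psi_x+\Psi_z-\varepsilon\rho^{-2}\mathcal A_f.$$

So (5) holds exactly when $\Psi_x$ and $\Psi_z$ are both negative definite.

Above the root, choose $\lambda$ with $(1-\rho)/(2\psi_f)<\lambda<2\rho\psi_g/(1-\rho)$. The rank-one matrices $Z_1=(\lambda,\rho)^T(\lambda,\rho)$ and $Z_2=(1,-\lambda)^T(1,-\lambda)$ are admissible. They give

$$\mathcal A_2-\mathcal B_1=\varepsilon x^2+2\lambda(1+\rho)xq,\qquad\mathcal A_1-\rho^2\mathcal B_2=\varepsilon\lambda^2z^2-2\lambda\rho(1+\rho)zp.$$

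Choose the weights of $f$ and $g$ so that the first term of (17) cancels these cross terms. For some $c,c'>0$,

$$\begin{aligned}
\Psi_x&=(1+\rho)(1-\rho-2\lambda\psi_f)x^2-c(q+\psi_fx)^2,\\
\Psi_z&=\lambda(1+\rho)\big((1-\rho)\lambda-2\rho\psi_g\big)z^2-c'(p-\psi_gz)^2.
\end{aligned}$$

Both are negative definite. Since $e_1'=e_2'=0$, no second estimate is needed.

At the root, put $\mu=(1-\rho)/(2\psi_g)$, so that $\rho\psi_f=(1-\rho)\mu/2$. For arbitrary admissible matrices, evaluate $\rho^2\Psi_x+\Psi_z$ at $\xi=(1,-\psi_f,\mu,\mu\psi_g)$. The terms from $f$ and $g$ are nonnegative by Lemma 4.

A rank-one summand $(\alpha,\beta)^T(\alpha,\beta)$ of $Z_1$ contributes $J(\mu\alpha,\beta)$, and one of $Z_2$ contributes $J(\rho\alpha,-\mu\beta)$, where

$$J(a,b):=\Big(a-\frac{1-\rho}2b\Big)^2-\Big(\frac{1-\rho}2a+\rho b\Big)^2=\frac{(1+\rho)^2}4(a^2-b^2)+\frac\varepsilon2(a-b)^2.$$

The total is therefore at least

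$$\frac{(1+\rho)^2}4\big[\mu^2(d_1-e_2)+\rho^2d_2-e_1\big]\ge0.$$

Thus (5) is infeasible at the root. ■

## IV. CONCLUSIONS

The agreement between an off-by-one certificate and a counterexample, found in [3] for one algorithm, extends to optimal algorithm design. For well-posed interconnections of the five oracle types, accessed once per round in a fixed order, the LMI (5) gives the optimal dimension-free rate of deterministic algorithms. Its solutions define algorithms, and its dual solutions define worst-case problems.

The theorem determines the rate but not the best constant $C$. Its lower bound does not cover randomized algorithms or a fixed finite dimension. Two further questions are not addressed here: schedules that access some oracles more often than others, and sums for which only the total gradient can be observed.

## REFERENCES

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

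[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, no. 6, pp. 819–830, 1997.

[3] A. Badithela and P. Seiler, "Analysis of the Heavy-ball algorithm using integral quadratic constraints," in *American Control Conference*, 2019.

[4] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, pp. 1–17, 1964.

[5] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[6] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

[7] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

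[9] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Systems Letters*, vol. 2, no. 1, pp. 49–54, 2018.

[10] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, 2022.

[11] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[12] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *International Conference on Machine Learning*, 2022.

[13] L. Lessard and P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," in *American Control Conference*, 2020.

[14] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM Journal on Control and Optimization*, vol. 59, no. 6, 2021.

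[15] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[16] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Mathematical Programming*, vol. 194, 2022.

[17] D. Kovalev, A. Gasnikov, and P. Richtárik, "Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling," in *Advances in Neural Information Processing Systems*, 2022.

[18] K. K. Thekumparampil, N. He, and S. Oh, "Lifted primal-dual method for bilinearly coupled smooth minimax optimization," in *International Conference on Artificial Intelligence and Statistics*, 2022.

[19] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105, 2026.

[20] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Transactions on Automatic Control*, vol. 16, no. 2, pp. 117–128, 1971.

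[21] N. Bousselmi, J. M. Hendrickx, and F. Glineur, "Interpolation conditions for linear operators and applications to performance estimation problems," *SIAM Journal on Optimization*, vol. 34, no. 3, 2024.

[22] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360, 2026.

[23] M. J. Cantero, L. Moral, and L. Velázquez, "Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle," *Linear Algebra and its Applications*, vol. 362, pp. 29–56, 2003.

[24] R. Freeman, "Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates," in *American Control Conference*, 2018, pp. 2984–2989.
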